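# The optimal number of Jacobian products for minimizing compositions of convex functions and smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding nearly stationary points of $g+h\circ c$, where $g$ and $h$ are convex and $c$ is smooth. Drusvyatskiy and Paquette showed that $\widetilde{\mathcal O}(\varepsilon^{-3})$ Jacobian-vector products suffice. We determine the optimal number of products, up to absolute constants, in terms of two sequences: the singular values of the Jacobian and its Lipschitz constants in the Ky Fan norms. The upper bound is attained by a deterministic prox-linear method that tracks the Jacobian by low-rank corrections. The lower bound holds for all randomized methods. In particular, if the Jacobian is bounded and Lipschitz in the Schatten $p$-norm, then $\mathcal O(\varepsilon^{-3+2/(p+1)})$ products suffice.

**Key words.** Composite minimization, prox-linear method, Broyden update, oracle complexity, randomized lower bounds

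**AMS Subject Classification.** 90C26, 90C30, 90C60.

## 1 Introduction

This paper concerns the problem
$$\min_x\ F(x):=g(x)+h(c(x)),\tag{1.1}$$
where $g\colon\mathbf R^d\to\mathbf R\cup\{\infty\}$ is proper, closed and convex, $h\colon\mathbf R^m\to\mathbf R$ is convex and $L$-Lipschitz, and $c\colon\mathbf R^d\to\mathbf R^m$ has a $\beta$-Lipschitz Jacobian. Typically $g$ and $h$ are simple penalties, while $c$ is an expensive model whose Jacobian is available only through products with vectors. Set $\mu:=L\beta$ and
$$F(z;x):=g(z)+h\big(c(x)+\nabla c(x)(z-x)\big),$$
$$S_t(x):=\operatorname*{argmin}_z\Big\{F(z;x)+\tfrac1{2t}\|z-x\|^2\Big\},\qquad \mathcal G_t(x):=t^{-1}(x-S_t(x)).$$
We call $x$ *$\varepsilon$-stationary* if $\|\mathcal G_{1/\mu}(x)\|\le\varepsilon$.

Suppose that $F(x_0)-\inf F\le\Delta$ and that $\|\nabla c\|$ bounds the operator norm of the Jacobian on $\operatorname{dom}g$. The main estimate of Drusvyatskiy and Paquette [7, Section 6.3] states that
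$$\mathcal O\left(\frac{\mu\Delta}{\varepsilon^2}\cdot\frac{L\|\nabla c\|}{\varepsilon}\,\log\frac{L\|\nabla c\|}{\varepsilon}\right)\tag{1.2}$$
Jacobian products and proximal operations yield an $\varepsilon$-stationary point. Their Appendix C removes the logarithm when the initial gap is known. For the related class of smooth nonconvex-concave minimax problems, Pan, Zheng and Li [13] recently proved that the deterministic complexity is exactly of order $\varepsilon^{-3}$; see also [18].

These estimates measure the derivative only in the operator norm, and this leaves room for improvement. Our contributions are the following.

1. **(A sharper efficiency estimate)** Let $\sigma_r$ bound the $r$-th singular value of $\nabla c$. Let $\beta_r$ be a Lipschitz constant of $\nabla c$ in the Ky Fan $r$-norm, which is the sum of the $r$ largest singular values. We show that the number of Jacobian products can be reduced to the order of
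$$\boxed{\ \mathcal C:=\min_{r\ge1}\left\{\frac{\mu\Delta}{\varepsilon^2}\left(\frac{L\sigma_r}{\varepsilon}+\sqrt{\frac{\beta_r}{\beta}}\right)+r\right\}.\ }\tag{1.3}$$
No new hypothesis is involved, since $\sigma_r=\|\nabla c\|$ and $\beta_r=r\beta$ are always valid. The choice $r=1$ gives (1.2) without the logarithm. Other choices lower the exponent of $1/\varepsilon$ (Section 3).

2. **(Tracking the Jacobian)** The method keeps an explicit model of the Jacobian and corrects it only when a step exposes a large error. This test-and-correct idea is taken from the work of Karmarkar, O'Carroll and Sidford on matrix games [10, 11]; see also [9]. One of our corrections is the adjoint Broyden update [2, 14], and derivatives are reused across iterations in the spirit of lazy Hessians [6]. The new element is a bound on the number of corrections in terms of the Ky Fan length of the path of Jacobians. Its proof uses a log-determinant potential, a device familiar from quasi-Newton theory [3].

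3. **(Optimality among randomized methods)** For every admissible pair of sequences $(\sigma_r)$ and $(\beta_r)$, no randomized method improves on (1.3). The hard instance uses hidden random directions as in [4], and places a linear problem between consecutive directions as in [12, 13]. The difficulty is that the rank of the Jacobian is limited, so the same matrix must serve many stages while the method is learning it. We resolve this with an exact identity for adaptive queries to a Haar unitary matrix. Its starting point, the conditional invariance of a random matrix under queries, comes from [1, 15].

The polynomial savings concern accesses to $c$. The number of proximal operations stays within the order of (1.2), and maintaining the model requires extra storage and linear algebra. The lower bound allows $d$ to be large and assumes $\Delta\le L\sigma_1^2/\beta$, a condition that does not involve $\varepsilon$.

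Section 2 fixes notation, and Section 3 states the main theorem with examples. Section 4 analyzes the tracking scheme. Sections 5 and 6 prove the upper and lower bounds.

## 2 Notation

Vector norms are Euclidean, and $P_{\mathcal V}$ is the orthogonal projection onto a subspace $\mathcal V$. The singular values of a matrix $A$, padded with zeros, are $s_1(A)\ge s_2(A)\ge\cdots$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\|A\|_{(r)}:=\sum_{j\le r}s_j(A)$. The rank-$r$ truncation $[A]_r$ of a singular value decomposition satisfies
$$\|[A]_r\|_*=\|A\|_{(r)},\qquad \|A-[A]_r\|\le s_r(A)\le\|A\|_{(r)}/r.\tag{2.1}$$
To $A\in\mathbf R^{m\times d}$ we attach the skew-symmetric map $\widehat A(u,w):=(A^*w,-Au)$ on $\mathbf R^d\times\mathbf R^m$.

The symbols $h^\star$ and $h_\nu$ denote the Fenchel conjugate and the Moreau envelope. We use three facts from [7, Lemmas 2.1 and 3.2, Theorem 4.5]. First, $0\le h-h_\nu\le L^2\nu/2$. Second,
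$$|F(z)-F(z;x)|\le\tfrac\mu2\|z-x\|^2\qquad\text{for }x,z\in\operatorname{dom}g.\tag{2.2}$$
Third, every $\varepsilon$-stationary point $x$ admits a point $\hat x$ with
$$\|\hat x-x\|\le2\varepsilon/\mu,\qquad\operatorname{dist}(0;\partial F(\hat x))\le4\varepsilon.\tag{2.3}$$

## 3 The problem class and the main theorem

Fix a nonnegative nonincreasing sequence $(\sigma_r)$. Fix also a nondecreasing sequence $(\beta_r)$ such that $\beta_1=\beta$ and $\beta_r/r$ is nonincreasing. Let $\mathcal P$ consist of all problems (1.1), in all dimensions, with an initial point satisfying $F(x_0)-\inf F\le\Delta$ and with
$$s_r(\nabla c(x))\le\sigma_r,\qquad\|\nabla c(x)-\nabla c(y)\|_{(r)}\le\beta_r\|x-y\|$$
for all $x,y\in\operatorname{dom}g$ and $r\ge1$.

An *oracle call* at $(x,v,w)$ returns $c(x)$, $\nabla c(x)v$ and $\nabla c(x)^*w$. Throughout, we set
$$N:=\mu\Delta/\varepsilon^2,\qquad K:=L\sigma_1/\varepsilon,$$
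and assume $N\ge1$.

**Theorem 3.1 (Optimal complexity).** *There are absolute constants $\kappa,N_0>0$ for which the following hold.*

*(a) A deterministic method finds an $\varepsilon$-stationary point of every problem in $\mathcal P$ using $\mathcal O(\mathcal C)$ oracle calls and $\mathcal O(N(1+K)\log(2+K))$ proximal operations of $g$ and $h$.*

*(b) Suppose $N\ge N_0$ and $\Delta\le L\sigma_1^2/\beta$. For every randomized method making at most $\kappa\,\mathcal C$ oracle calls, there is a problem in $\mathcal P$ on which its output is $\varepsilon$-stationary with probability at most $1/3$. This holds even if $g$ and $h$ are given explicitly.*

**Example 3.1 (Finitely many outputs).** For a map with $m$ outputs, take $\sigma_r=\|\nabla c\|$ for $r\le m$, $\sigma_r=0$ for $r>m$, and $\beta_r=r\beta$. Then
$$\mathcal C\asymp\min\big\{N(1+K),\ \sqrt m\,N+m\big\}.$$
This uses only the assumptions of [7]. The hard instance of Section 6 has at most $m$ outputs, so the dependence on $m$ is sharp.

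**Example 3.2 (Schatten norms).** Let $1\le p<\infty$ and $1\le q\le\infty$. Suppose that $\nabla c$ is bounded by $\sigma_1$ in the Schatten $p$-norm and is $\beta$-Lipschitz in the Schatten $q$-norm. Then $\sigma_r=\sigma_1r^{-1/p}$ and $\beta_r=\beta r^{1-1/q}$ are valid. Put $a:=p(1-1/q)$. Balancing the decreasing term of (1.3) against each increasing term gives, for $K\ge1$,
$$\mathcal C\asymp NK^{a/(a+2)}+(NK)^{p/(p+1)}.$$
The exponent $3$ in (1.2) is therefore replaced as follows.

| Norm in which $\nabla c$ is Lipschitz | Exponent of $1/\varepsilon$ |
|---|---|
| operator ($q=\infty$) | $3-\frac2{p+2}$ |
| Schatten $p$ ($q=p$) | $3-\frac2{p+1}$ |
| nuclear ($q=1$) | $\max\{2,\ 3-\frac3{p+1}\}$ |

## 4 Tracking a moving matrix

Matrices $A_0,A_1,\ldots\in\mathbf R^{m\times d}$ arrive one at a time. We may multiply vectors by $A_0$, by the current matrix $A_i$, and by their adjoints. Fix a threshold $k>0$.

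We maintain an explicit model $M=M'+M''$, in which $M'$ approximates $A_0$ and $M''$ approximates $A_i-A_0$. The first part has the form
$$M'=A_0-P_{\mathcal U^\perp}A_0P_{\mathcal V^\perp}=P_{\mathcal U}A_0+P_{\mathcal U^\perp}A_0P_{\mathcal V},$$
where $A_0^*$ is known on the subspace $\mathcal U$ and $A_0$ is known on the subspace $\mathcal V$. Initially both subspaces are trivial and $M''=0$.

To *test* a vector $w\in\mathbf R^d$, we check two conditions.

- **(I)** If $\|(A_0-M')w\|>k\|w\|$, let $v$ be the normalization of $P_{\mathcal V^\perp}w$, and let $u$ be the normalization of $(A_0-M')v$. Add $u$ and $A_0v$ to $\mathcal U$. Add $v$ and $A_0^*u$ to $\mathcal V$.
- **(II)** Put $Z:=A_i-A_0-M''$. If $\|Zw\|>12k\|w\|$, let $u$ be the normalization of $Zw$ and replace $M''$ by $M''+uu^*Z$.

The test *fails* if a correction is made. Otherwise it certifies that
$$\|(A_i-M)w\|\le13k\|w\|.\tag{4.1}$$
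Vectors in $\mathbf R^m$ are tested by the transposed procedure. Each test costs $\mathcal O(1)$ products.

To count failures, we compare the model with a path that is short in the nuclear norm.

**Lemma 4.1 (A nearby short path).** *Suppose $s_r(A_i)\le k$ for all $i$, and put $\ell_i:=\|A_i-A_{i-1}\|_{(r)}$. There are matrices $B_i$ with*
$$\|A_0-B_0\|\le k,\qquad\|A_i-B_i\|\le2k,\qquad\sum_i\|B_i-B_{i-1}\|_*\le8\sum_i\ell_i.$$

*Proof.* Declare $0$ an anchor and set $B_0=[A_0]_r$. For $i\ge1$, let $a$ be the latest anchor and put $S=\ell_{a+1}+\dots+\ell_i$. If $S\le rk$, set $B_i=B_{i-1}+[A_i-A_{i-1}]_r$. Otherwise declare $i$ an anchor and set $B_i=[A_i]_r$.

In the first case, (2.1) gives $\|A_i-B_i\|\le k+S/r\le2k$ and $\|B_i-B_{i-1}\|_*=\ell_i$.

In the second case, $\|A_i-B_i\|\le k$ and $B_i-B_a$ has rank at most $2r$. Hence
$$\|B_i-B_a\|_*\le2\|B_i-B_a\|_{(r)}\le2(S+2rk)\le6S.$$
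Since $\|B_{i-1}-B_a\|_*\le S$, we obtain $\|B_i-B_{i-1}\|_*\le7S$. The sums $S$ belonging to different anchors involve disjoint sets of indices, and the claim follows. ∎

**Proposition 4.2 (Number of corrections).** *Suppose $s_r(A_i)\le k$ for all $i$. However the test vectors are chosen, the number of failed tests is at most*
$$r+\frac4k\sum_i\|A_i-A_{i-1}\|_{(r)}.$$

*Proof.* Let $(u_j,v_j)$ be the pairs produced by corrections of type (I). By construction, each of the families $(u_j)$ and $(v_j)$ is orthonormal. Moreover, the matrix with entries $\langle u_j,A_0v_l\rangle$ is diagonal, and its diagonal entries exceed $k$. Thus $r$ such corrections would force $s_r(A_0)>k$.

For type (II), take $B_i$ from Lemma 4.1 and write $Z/(3k)=E+D$, where
$$E:=\frac{B_i-B_0-M''}{3k},\qquad\|D\|\le1.$$
Consider the potential
$$\Psi(E):=\log\det(I+E^*E)=\log\det(I+EE^*).$$
It is nonnegative and initially zero. Its gradient $2E(I+E^*E)^{-1}$ has operator norm at most one. The arrival of $A_i$ therefore raises $\Psi$ by at most $\|B_i-B_{i-1}\|_*/(3k)$.

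Now suppose that a unit vector $w$ triggers (II), so that $\|(E+D)w\|>4$. Since $(I+EE^*)^{-1/2}E$ and $(I+EE^*)^{-1/2}D$ are contractions,
$$\langle u,(I+EE^*)^{-1}u\rangle\le(2/4)^2=1/4.\tag{4.2}$$
The correction replaces $E$ by $E_+=(I-uu^*)E-uu^*D$, and
$$I+E_+^*E_+=\big(I+E^*E-E^*uu^*E\big)+D^*uu^*D.$$
By the matrix determinant lemma, the matrix in parentheses has determinant
$$\det(I+E^*E)\cdot\langle u,(I+EE^*)^{-1}u\rangle.$$
That matrix also dominates $I$, so adding $D^*uu^*D$ at most doubles its determinant. By (4.2), the correction lowers $\Psi$ by at least $\log2$. The transposed case is identical. We conclude using Lemma 4.1 and $8/(3\log2)<4$. ∎

## 5 Overall complexity of a prox-linear method with tracking

### 5.1 Interlude: extragradient steps with relative error

We use the hybrid extragradient step of Solodov and Svaiter [16], and include the short argument.

**Lemma 5.1 (Contraction).** *Let $\mathcal T$ be an $\alpha$-strongly monotone operator with zero $z^*$, and let $\lambda\ge4\alpha$. Suppose*
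$$G\in\mathcal T(y),\qquad\|G-\lambda(z-y)\|\le\tfrac\lambda2\|z-y\|.$$
*Then $z^+:=z-G/\lambda$ satisfies $\|z^+-z^*\|^2\le(1-\alpha/\lambda)\|z-z^*\|^2$. Moreover, $\|y-z^*\|\le3\|z-z^*\|$ and $\|G\|\le3\lambda\|z-z^*\|$.*

*Proof.* Expanding the squares gives
$$\begin{aligned}\|z^+-z^*\|^2-\|z-z^*\|^2&=\|z^+-y\|^2-\|z-y\|^2-\tfrac2\lambda\langle G,y-z^*\rangle\\&\le-\tfrac34\|z-y\|^2-\tfrac{2\alpha}\lambda\|y-z^*\|^2\le-\tfrac\alpha\lambda\|z-z^*\|^2.\end{aligned}$$
The first inequality also yields $\|z-y\|\le2\|z-z^*\|$, which implies the remaining claims. ∎

### 5.2 The method

Fix $k\ge1$ and set
$$t:=\frac1{2\mu},\qquad\rho:=\frac{t\varepsilon}9,\qquad\lambda:=52k.$$
At an iterate $x_i$, define $A_i:=(tL/\rho)\nabla c(x_i)=(9L/\varepsilon)\nabla c(x_i)$ and
$$\Phi_i(u,w):=\frac t{\rho^2}\Big(g(x_i+\rho u)+h^\star(Lw)-L\langle w,c(x_i)\rangle\Big)+\frac12\|(u,w)\|^2.$$
A proximal operation of $\Phi_i$ costs one proximal operation of $g$ and one of $h$.

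The operator $\mathcal T_i:=\partial\Phi_i+\widehat{A_i}$ is maximal monotone and $1$-strongly monotone. It therefore has a unique zero $z_i^*=(u_i^*,w_i^*)$.

**Lemma 5.2 (Smoothed subproblem).** *We have $\|w_i^*\|\le1$ and $\|x_i+\rho u_i^*-S_t(x_i)\|\le\rho$.*

*Proof.* The first claim holds because $\operatorname{dom}h^\star$ lies in the ball of radius $L$.

Put $\nu=\rho^2/(tL^2)$. The inclusion $0\in\mathcal T_i(z_i^*)$ says that $x_i+\rho u_i^*$ solves the problem defining $S_t(x_i)$, with $h_\nu$ in place of $h$ and with multiplier $Lw_i^*$. The two objectives are $t^{-1}$-strongly convex, and their difference takes values in $[0,\rho^2/(2t)]$. Adding the two quadratic growth inequalities bounds the squared distance between their minimizers by $\rho^2/2$. ∎

> **Algorithm 1: Prox-linear method with tracking**
>
> **Initialize:** the point $x_0$ and the model $M=0$ of Section 4.
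>
> **Step $i$** $(i\ge0)$. Set $z=0$. Repeat the following *attempt* until $\lceil7\lambda\rceil+1$ attempts have been completed. A failed test corrects $M$ and aborts the current attempt.
>
> 1. Test a leading right singular vector of $M$.
> 2. With $\mathcal E:=\widehat{A_i}-\widehat M$, find $y$ and $e$ satisfying
> $$e\in\partial\Phi_i(y)+\widehat My+\mathcal Ez+\lambda(y-z),\qquad\|e\|\le\tfrac\lambda4\|y-z\|.\tag{5.1}$$
> 3. Test both blocks of $y-z$.
> 4. Replace $z$ by $y-\lambda^{-1}\big(e+\mathcal E(y-z)\big)$.
>
> Let $y=(u,w)$ come from the last attempt. If $\|y\|\le7$, return $x_i$. Otherwise set $x_{i+1}=x_i+\rho u$.

All iterates lie in $\operatorname{dom}g$, because $y\in\operatorname{dom}\Phi_i$.

**Lemma 5.3 (Cost of an attempt).** *An attempt requires $\mathcal O(1)$ oracle calls and $\mathcal O((1+K/k)\log(2+K/k))$ proximal operations.*

*Proof.* Only line 2 needs an argument. Once $\mathcal Ez$ is known, it makes no oracle calls. Line 1 guarantees $\|M\|\le9K+13k$.

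Let $\mathcal T'(y)$ denote the right-hand side of the inclusion in (5.1). This operator is $\lambda$-strongly monotone; call its zero $y^*$. Put $\lambda'=4\lambda+2\|M\|$. Given a point $z'$, one proximal operation of $\Phi_i$ produces $y$ with
$$e:=(\lambda'I-\widehat M)(z'-y)\in\mathcal T'(y),$$
as in Tseng's method [17]. Lemma 5.1 applies to this pair, with $(\lambda,\lambda')$ in place of $(\alpha,\lambda)$.

Starting from $z'=z$, after $\mathcal O(\frac{\lambda'}\lambda\log\frac{\lambda'}\lambda)$ steps we have $\|z'-y^*\|\le\frac\lambda{24\lambda'}\|z-y^*\|$. At that point $\|e\|\le\frac\lambda8\|z-y^*\|$ and $\|y-z\|\ge\frac12\|z-y^*\|$, so (5.1) holds. ∎

### 5.3 Total cost

**Lemma 5.4 (Outer iterations).** *Algorithm 1 returns an $\varepsilon$-stationary point after at most $162N+1$ steps, and $\sum_i\|x_{i+1}-x_i\|\le972\rho N$.*

*Proof.* In a completed attempt, the vector $G:=\lambda(z-y)+e+\mathcal E(y-z)$ lies in $\mathcal T_i(y)$. By (4.1) and (5.1), it satisfies the hypothesis of Lemma 5.1 with $\alpha=1$. Line 4 is the update $z-G/\lambda$. The last point $y$ of step $i$ therefore satisfies
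$$\|y-z_i^*\|\le3\exp(-7/2)\,\|z_i^*\|\le\tfrac18\|z_i^*\|.$$
Put $\bar x=S_t(x_i)$ and $d_i=\|\bar x-x_i\|/\rho$. Lemma 5.2 gives $\|z_i^*\|-2\le d_i\le\|z_i^*\|+1$.

Suppose first that the method stops. Then $\|z_i^*\|\le8$, and hence $\|\mathcal G_t(x_i)\|\le9\rho/t=\varepsilon$. Write $G_1=\mathcal G_t(x_i)$ and $G_2=\mathcal G_{2t}(x_i)$. Monotonicity of $\partial F(\cdot\,;x_i)$ gives $\langle G_1-G_2,2G_2-G_1\rangle\ge0$, and thus
$$(\|G_1\|-\|G_2\|)(\|G_1\|-2\|G_2\|)\le0.$$
It follows that $\|G_2\|\le\|G_1\|\le\varepsilon$, so $x_i$ is $\varepsilon$-stationary.

Suppose next that the method continues. Then $\|z_i^*\|\ge6$, so $d_i\ge4$ and
$$\|x_{i+1}-\bar x\|\le\rho\big(\|z_i^*\|/8+1\big)\le\rho d_i/2.$$
Define $V(x):=\min_z\{F(z;x)+\mu\|z-x\|^2\}$. By (2.2), we have $\inf F\le V\le F$ on $\operatorname{dom}g$, as well as
$$V(x_i)\ge F(\bar x)+\tfrac\mu2\rho^2d_i^2,\qquad V(x_{i+1})\le F(\bar x)+\tfrac{3\mu}2\|x_{i+1}-\bar x\|^2.$$
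Hence $V$ drops by at least $\mu\rho^2d_i^2/8$.

Summing over the continuing steps gives $\sum d_i^2\le2592N$. Since $d_i\ge4$, there are at most $162N$ such steps and $\sum d_i\le648N$. Finally, $\|x_{i+1}-x_i\|\le\frac32\rho d_i$. ∎

*Proof of Theorem 3.1(a).* Let $r$ attain the minimum in (1.3), and run Algorithm 1 with $k=9\mathcal C/N$. Then
$$s_r(A_i)\le k,\qquad\beta_r/\beta\le k^2,\qquad r\le Nk,\qquad k\le9(K+2).$$
By Lemma 5.4, there are $\mathcal O(Nk)$ completed attempts, and
$$\sum_i\|A_{i+1}-A_i\|_{(r)}\le\frac{tL}\rho\,\beta_r\cdot972\rho N=486N\frac{\beta_r}\beta.$$
Proposition 4.2 therefore bounds the number of aborted attempts by $\mathcal O(Nk)$. Lemma 5.3 completes the proof. ∎

**Remark 5.5.** The sequences $(\sigma_r)$ and $(\beta_r)$ need not be known to obtain the bound on oracle calls. Any returned point is $\varepsilon$-stationary, whatever the value of $k$. One may thus try $k=1,2,4,\ldots$, allowing each run a sufficiently large constant multiple of $Nk$ calls.

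## 6 A lower bound for randomized methods

The hard problem forces a method to solve many linear systems in succession, with long runs of systems sharing one random matrix. We first show that knowledge of a small fraction of that matrix is of little help with a fresh system.

### 6.1 Interlude: querying a Haar unitary matrix

Let $U$ be a Haar-distributed unitary matrix on $\mathbf C^n$. A *procedure* adaptively makes a bounded number of queries $v\mapsto Uv$ or $v\mapsto U^*v$, and may use independent randomness. Its *explored space* $\mathcal V$ is the complex span of the inputs of the former queries and the outputs of the latter. For a function $f$ on the unit circle, $\int f$ denotes its mean.

**Lemma 6.1 (The explored space has a flat spectrum).** *For every procedure and every continuous $f$,*
$$\mathbb E\operatorname{tr}\big(P_{\mathcal V}f(U)\big)=\mathbb E[\dim\mathcal V]\cdot\textstyle\int f.$$

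*Proof.* Given the transcript, $U$ is known on $\mathcal V$, and it is a uniformly distributed isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. This follows by induction. Indeed, a query reveals the image or preimage of at most one new unit vector, and the isometry between the remaining complements stays uniform.

Consequently, $U$ has the same conditional law as $U_\theta:=U(P_{\mathcal V}+e^{\mathrm i\theta}P_{\mathcal V^\perp})$. For $j\ge1$, the matrix $U_\theta^jP_{\mathcal V^\perp}$ is a polynomial in $e^{\mathrm i\theta}$ with no constant term. Averaging over $\theta$ gives $\mathbb E\operatorname{tr}(P_{\mathcal V^\perp}U^j)=0$, and conjugation gives the same for $j\le-1$. By uniform approximation,
$$\mathbb E\operatorname{tr}\big(P_{\mathcal V^\perp}f(U)\big)=(n-\mathbb E\dim\mathcal V)\textstyle\int f.$$
Subtract this from the same identity for the procedure that makes no queries. ∎

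Let $\delta\in(0,1)$, and let $k$ and $n\ge k/\delta$ be positive integers such that $\delta k$ and $n/k$ are integers. On the unit circle, define
$$H(e^{\mathrm i\theta}):=1+k^2|1-e^{\mathrm i\theta}|^2,\qquad D(e^{\mathrm i\theta}):=\Big|\frac1{\delta k}\sum_{j=0}^{\delta k-1}e^{\mathrm ij\theta}\Big|^2.$$
A scaled Chebyshev polynomial provides a polynomial $\varpi$ of degree $\mathcal O(k)$ with $|1-s\varpi(s)|\le1/100$ on $[1,1+4k^2]$. For an independent complex Gaussian vector $\zeta$ with covariance $I/n$, set
$$b:=\sqrt k\,D(U)\zeta,\qquad y:=\varpi(H(U))\,b.\tag{6.1}$$
Computing $b$ takes at most $2\delta k$ queries, and computing $y$ takes $\mathcal O(k)$. Moreover,
$$\|y-H(U)^{-1}b\|\le\|y\|/99.\tag{6.2}$$
Call the pair $(b,y)$ *regular* if $\|y\|\ge1/8$ and $\|b\|\le1/\delta$.

**Lemma 6.2 (A fresh system remains hard).** *The pair $(b,y)$ is regular with probability $1-\mathcal O(\delta)$. Moreover, suppose that a procedure makes at most $q_0$ queries, then receives $\zeta$, and then makes at most $q_1$ further queries. Then*
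$$\mathbb E\|P_{\mathcal V}y\|=\mathcal O\Big(\sqrt{q_0/n+q_1/k}\Big).$$
*Both hidden constants are independent of $\delta$.*

*Proof.* Write $y=p(U)\zeta$, where $p=\sqrt k\,D\,\varpi(H)$. Since $0\le p\le2\sqrt k/H$ and $\int1/H=(1+4k^2)^{-1/2}$, we have
$$\max p\le2\sqrt k,\qquad\textstyle\int p\le k^{-1/2},\qquad\int p^4\le8k.$$
For $|\theta|\le1/k$ we have $H\le2$ and $D\ge\cos^2(1/2)$. Hence $\mathbb E\|y\|^2=\int p^2\ge1/25$.

By [5, Theorem 2.1], the variables $\operatorname{tr}U^j$ with $j\ne0$ are centered and orthogonal, and $\mathbb E|\operatorname{tr}U^j|^2=\min\{|j|,n\}$. Therefore
$$\operatorname{Var}\|y\|^2=\frac{\mathbb E\operatorname{tr}p^4(U)+\operatorname{Var}\operatorname{tr}p^2(U)}{n^2}\le\frac2n\int p^4\le16\delta.$$
In addition, $\mathbb E\|b\|^2\le k\int D=1/\delta$. The inequalities of Chebyshev and Markov now give the first claim.

For the second claim, run the first phase once. From the resulting state, run the second phase $s=n/k$ times with independent Gaussian vectors. Collect these vectors as the columns of a matrix $Z$, and let $\mathcal W$ be the total explored space. Each run has the law of the original procedure, so
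$$s\,\mathbb E\|P_{\mathcal V}y\|\le\sqrt s\,\mathbb E\|P_{\mathcal W}p(U)Z\|_F\le\sqrt s\,\Big(\mathbb E\|P_{\mathcal W}\sqrt p(U)\|_F^2\cdot\mathbb E\|\sqrt p(U)Z\|^2\Big)^{1/2}.$$
By Lemma 6.1, the first expectation on the right is at most $(q_0+sq_1)k^{-1/2}$.

For a fixed matrix $B$, Chevet's inequality [8, Proposition 10.1] and Gaussian concentration give
$$\mathbb E\|BZ\|^2=\mathcal O\big((\|B\|_F^2+s\|B\|^2)/n\big).$$
The second expectation is therefore $\mathcal O(\int p+k^{-1}\max p)=\mathcal O(k^{-1/2})$. Dividing by $s$ proves the claim. ∎

### 6.2 The hard instance

From now on, $\delta$ is a small absolute constant such that $R:=1/\delta$ is an integer. It is fixed in Lemma 6.4. Let $k$ be a multiple of $R$, let $\ell$ be a multiple of $4$, and let $T$ be a multiple of $\ell$. Put $n=k\ell/\delta$ and identify $\mathbf C^n$ with $\mathbf R^{2n}$.

The variable is $X=(\tau,x,z)\in\mathbf R\times\mathbf R^{d'}\times\mathbf C^n$, and the initial point is $0$. Draw uniformly random orthonormal vectors $v_1,\dots,v_T\in\mathbf R^{d'}$.

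The *stages* $j=0,\dots,T-1$ are grouped into *epochs* $e=\lfloor j/\ell\rfloor$. Each epoch has an independent Haar matrix $U_e$. Stage $j$ is *working* if
$$[j,j+1]\subset[\ell(e+\tfrac14),\ \ell(e+\tfrac34)],$$
so exactly half of the stages are working. Each working stage receives a pair $(b_j,y_j)$, built by (6.1) from $U_e$ and a fresh Gaussian vector. A stage is *regular* if it is working and its pair is regular.

Fix smooth functions on $\mathbf R$, with bounded first and second derivatives, as follows.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. We put $\omega(\tau):=\int_{\tau+1}^{\tau+2}\psi(s)\,ds$.
- $\phi$ is bounded and nondecreasing, with $\phi(a)=a$ on $[-1,1]$.
- $\Lambda$ is nondecreasing and vanishes on $[-\frac12,\frac12]$. Its derivative is $1$ on $(-\infty,-1]\cup[1,2]$ and $0$ on $[3,\infty)$.
- $\eta\ge0$ equals $1$ on $[0,1]$ and is supported in $[-1,2]$.
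- $\chi$ equals $1$ on $[\frac14,\frac34]$ and is supported in $(0,1)$.

For a regular stage, define
$$\Gamma_j(z):=1-\psi\Big(\frac{16\|z-y_j\|^2}{\|y_j\|^2}\Big),\qquad W_j(z,a):=\langle b_j,z\rangle+\gamma\,\Gamma_j(z)\phi(a).$$
For all other stages, put $W_j(z,a):=\gamma\phi(a)$. The constant $\gamma\in(0,1/100]$ is chosen so that $\gamma|\phi|\,\|\nabla\Gamma_j\|\le1/100$ everywhere.

For $a\in\mathbf R^T$, write $\psi_j:=\psi(a_j)$, with the conventions $\psi_0:=1$ and $\psi_j:=0$ for $j>T$. Define
$$\begin{aligned}f_0(\tau,a,z):={}&C_1\Big(-\tau+2\sum_{j\ge1}(1-\psi_j)\,\omega(\tau-j)\Big)-C_2\sum_{j=1}^T\Lambda(a_j)\\&-\sum_{j=1}^{T-1}\psi_{j+1}\phi(a_j)-\sum_{j=0}^{T-1}\psi_j(1-\psi_{j+1})\,\eta(\tau-j)\,W_j(z,a_{j+1}).\end{aligned}$$
The first term drives the clock $\tau$ to the current stage. The next two terms make the switches $\psi_j$ binary and ordered. In a regular stage, the last term pushes the next switch only when $z$ is close to $y_j$.

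Let $\Pi_s(x):=(1-\psi(\|x\|^2/s^2))\,x$. This map is the identity on the ball of radius $s$ and has norm at most $\sqrt2s$. Its first and second derivatives are $\mathcal O(1)$ and $\mathcal O(1/s)$. With $R':=C_3\sqrt T$, define $c=(f,c_2)$ by
$$f(X):=f_0(\tau,a,\Pi_R(z)),\qquad a_j:=\langle v_j,\Pi_{R'}(x)\rangle,$$
and by one of three variants:

- *moving* (used only when $\ell\ge k$): $\ c_2(X):=k\sum_e\chi(\tau/\ell-e)(I-U_e)\Pi_{R\ell}(z)$;
- *static* (used only when $\ell=T$): $\ c_2(X):=k(I-U_0)z$;
- *scalar*: $z$ and $c_2$ are omitted, and no stage is regular.

Let $g(X):=\frac12\|z\|^2$ if $\|x\|\le R'$ and $\|z\|\le R$, and let $g(X):=\infty$ otherwise. Let $h(s,v):=s+h_0(v)$, where $h_0$ is the Huber function
$$h_0(v):=\begin{cases}\frac12\|v\|^2,&\|v\|\le R,\\ R\|v\|-\frac12R^2,&\|v\|>R.\end{cases}$$
Neither $g$ nor $h$ is random. The constants $C_1,C_2,C_3$ are chosen, in this order, in the next proof.

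**Lemma 6.3 (No premature stationary points).** *Put $\epsilon_0:=\gamma/4$. If $\operatorname{dist}(0;\partial F(X))\le\epsilon_0$, then $a_T>1$.*

*Proof.* The maps $\Pi$ act as the identity on $\operatorname{dom}g$. There, the contributions of the last sum in $f_0$ and of $h_0\circ c_2$ to $\partial F/\partial\tau$ are bounded by a constant. Let $C_1$ exceed this constant by one.

Next, choose $C_2$ so that $\partial f_0/\partial a_j\le-1$ whenever $a_j\in[1,2]$ or $a_j\le-1$.

By hypothesis, $\|\nabla_xf+\nu x\|\le\epsilon_0$ for some $\nu\ge0$ that vanishes unless $\|x\|=R'$. Since $\|\nabla_xf\|=\mathcal O(\sqrt T)$, a large $C_3$ ensures $\nu\le\epsilon_0$. Thus
$$\partial f_0/\partial a_j\ge-3\epsilon_0>-\gamma\qquad\text{whenever }a_j\le2.\tag{6.3}$$
Each $a_j$ therefore lies in $(-1,1)$ or in $(2,\infty)$. In the former case,
$$\frac{\partial f_0}{\partial a_j}=-C_2\Lambda'(a_j)-\psi_{j+1}-\psi_{j-1}\,\eta(\tau-j+1)\,\partial_aW_{j-1}(z,a_j).\tag{6.4}$$
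All three terms are nonpositive, so (6.3) forces $\psi_{j+1}=0$. Hence there is an index $J$ with $\psi_j=1$ for $j\le J$ and $\psi_j=0$ for $j>J$. We must rule out $J<T$.

Suppose $J<T$. By telescoping, the first term of $f_0$ has $\tau$-derivative $C_1(2\psi(\tau-J+1)-1)$. This has modulus $C_1$ outside $[J,J+1]$. Thus $\tau\in[J,J+1]$ and $\eta(\tau-J)=1$. If stage $J$ is not regular, then (6.4) with $j=J+1$ contradicts (6.3).

If stage $J$ is regular, then $c_2(X)=k(I-U_e)z$. Consider the $1$-strongly convex function
$$z\mapsto\tfrac12\|z\|^2+h_0(k(I-U_e)z)-\langle b_J,z\rangle,$$
restricted to the ball of radius $R$. At our point $z$, it has a subgradient of norm at most $\epsilon_0+1/100\le1/80$. Its minimizer is $z^*=H(U_e)^{-1}b_J$, because both $\|z^*\|$ and $\|k(I-U_e)z^*\|$ are at most $\|b_J\|\le R$. By (6.2),
$$\|z-y_J\|\le1/80+\|y_J\|/99\le\|y_J\|/4.$$
Thus $\Gamma_J(z)=1$, and (6.4) again contradicts (6.3). ∎

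We next record the size of the data. For every realization, and for an absolute constant $C_0\ge1$,
$$\begin{gathered}\operatorname{lip}h\le C_0,\qquad\operatorname{lip}\nabla f\le C_0,\qquad\operatorname{lip}\nabla c_2\le C_0k/\ell,\\\|\nabla f\|\le C_0\sqrt T,\qquad\|\nabla c_2\|\le C_0k,\qquad F(0)-\inf F\le C_0T.\end{gathered}\tag{6.5}$$
In the static variant, $\nabla c_2$ is constant.

To verify (6.5), note that for $\|z\|\le2R$ the $a$-block of $\nabla^2f_0$ is tridiagonal with bounded entries. At any point, only $\mathcal O(1)$ summands have nonzero derivatives involving $\tau$ or $z$. Composition with $\Pi_{R'}$ adds a term of norm $\mathcal O(\sqrt T/R')$ to the Hessian. The bounds for $c_2$ follow from the product rule. The gap estimate follows from
$$-\tau+2\sum_{j>T}\omega(\tau-j)\ge-T-1$$
and from the fact that $\Lambda$ is bounded above.

### 6.3 Progress of a randomized method

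**Lemma 6.4 (Slow progress).** *Suppose that a randomized method makes at most $Q$ oracle calls, where $Q<T$ in the scalar variant and $Q\le\delta kT/8$ in the other variants. If $d'$ is large enough, then with probability at least $2/3$ the projection of its output onto $\operatorname{dom}g$ satisfies $|a_T|<1/2$.*

*Proof.* We run the method against a surrogate oracle that keeps a counter $J$, initially zero. Upon a call at $(\tau,x,z)$, the counter increases by one if $J<T$ and either stage $J$ is not regular or
$$\|\Pi_R(z)-y_J\|\le\|y_J\|/2.\tag{6.6}$$
The surrogate then answers according to $c$, with $a_j$ replaced by $0$ for all $j>J$. We regard the projected output as one more submitted point.

*Comparison with the true oracle.* Let $\Omega$ be the event that, for every $j$, each point submitted while $J<j$ satisfies $|a_j|<1/2$. Such a point is determined by data other than $v_j,\dots,v_T$. Given those data, $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d'-T$. Chebyshev's inequality and a union bound give
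$$\mathbb P(\Omega^c)\le\frac{8R'^2\,T(Q+1)}{d'-T}\le\frac16$$
for large $d'$.

On $\Omega$, consider a call submitted when the counter equals $J$. Near the submitted point, $\psi_j$ and $\Lambda(a_j)$ vanish for all $j>J$. Hence $f_0$ depends on these $a_j$ only through $W_J(z,a_{J+1})$. If $J<T$ and the counter does not increase, then $\Gamma_J$ vanishes nearby, and this dependence disappears too.

The true and surrogate runs therefore coincide on $\Omega$. It remains to show that the counter reaches $T$ with probability at most $1/6$. In the scalar variant it cannot do so, since $Q<T$.

*One stage.* Say that a call *touches* epoch $e$ if $\tau/\ell\in(e,e+1)$. In the static variant, every call touches the single epoch. Fix a working stage $j$ of epoch $e$. Let $E_j$ be the event that the counter reaches $j$ after at most $k\ell$ calls touching $e$, and then reaches $j+1$ within $\delta k$ further calls.

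We build a procedure for $U_e$ that knows all the other random data, except for the Gaussian vector of stage $j$. Once the vectors $b_i$ and $y_i$ are available, answering a call costs at most three queries to $U_e$ if it touches $e$, and none otherwise.

In its first phase, the procedure computes $(b_i,y_i)$ for the earlier working stages of the epoch. It then simulates the surrogate run until the counter increases to $j$, and leaves that last call unanswered. It aborts if more than $k\ell$ calls touch $e$. This phase uses $q_0=\mathcal O(k\ell)=\mathcal O(\delta n)$ queries.

In its second phase, the procedure receives the Gaussian vector and computes $b_j$. It continues the simulation as though stage $j$ were regular and (6.6) never held, until $\delta k$ further calls have been submitted or the method stops. For each of these calls, it also queries the vector $\Pi_R(z)$. This phase uses $q_1\le6\delta k$ queries.

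Suppose that stage $j$ is regular and $E_j$ occurs. The simulation is then faithful up to the first call satisfying (6.6). The vector $\Pi_R(z)$ of that call lies in $\mathcal V$, and so
$$\|P_{\mathcal V}y_j\|\ge\|y_j\|/2\ge1/16.$$
Lemma 6.2 and Markov's inequality yield $\mathbb P(E_j)=\mathcal O(\sqrt\delta)$, with a constant independent of $\delta$. We fix $\delta$ so that $\mathbb P(E_j)\le1/12$.

*All stages.* Suppose that the counter reaches $T$. At most $Q/(\delta k)\le T/8$ stages last for more than $\delta k$ calls. The epochs touched more than $k\ell$ times contain at most $Q/k\le T/8$ stages. Hence at least $T/4$ of the $T/2$ events $E_j$ occur. By Markov's inequality, this has probability at most $1/6$. ∎

### 6.4 Scaling

*Proof of Theorem 3.1(b).* Put
$$\varrho:=\frac{8C_0^2\,\varepsilon}{\epsilon_0\mu},\qquad\alpha:=\frac{\mu\varrho^2}{2C_0^2},\qquad\alpha':=\frac{\beta\varrho^2}{2C_0},$$
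and define
$$\tilde g=\alpha\,g(\cdot/\varrho),\qquad\tilde c=\alpha'c(\cdot/\varrho),\qquad\tilde h=\alpha\,h(\cdot/\alpha').$$
Then $\tilde h$ is $L$-Lipschitz and $\tilde F=\alpha F(\cdot/\varrho)$. Moreover, $\alpha\epsilon_0/\varrho=4\varepsilon$ and $2\varepsilon/\mu\le\varrho/2$.

Suppose that $\varrho X$ is $\varepsilon$-stationary for the scaled problem. By (2.3) and Lemma 6.3, $X$ lies within distance $1/2$ of a point of $\operatorname{dom}g$ with $a_T>1$. The projection of $X$ onto $\operatorname{dom}g$ then has $a_T>1/2$. In view of Lemma 6.4, it suffices to choose the parameters so that the scaled problem lies in $\mathcal P$ and the permitted number of calls is $\Omega(\mathcal C)$. Averaging then gives a fixed bad realization.

*Conditions for membership in $\mathcal P$.* By (6.5), the scaled gap is $\mathcal O(T\varepsilon^2/\mu)$. The first row of $\nabla\tilde c$ has norm $\mathcal O(\sqrt T\varepsilon/L)$. The remaining $2n$ rows form a matrix of norm $\mathcal O(k\varepsilon/L)$. By assumption,
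$$\sqrt N\,\varepsilon/L=\sqrt{\beta\Delta/L}\le\sigma_1.$$
Hence there is an absolute constant $\kappa_1\in(0,1)$ such that the constraints on the gap and on the singular values hold whenever, for some $r$,
$$T\le\kappa_1N,\qquad k\le\kappa_1L\sigma_r/\varepsilon,\qquad2n+1\le r.\tag{6.7}$$
The scalar variant needs only the first of these conditions.

The Ky Fan constraints are automatic in the scalar and static variants. In the moving variant they hold if $\ell\ge kr\beta/\beta_r$. Indeed, the Lipschitz constant of $\nabla\tilde c$ in $\|\cdot\|_{(j)}$ is then at most
$$\frac\beta2\Big(1+\min\{j,r\}\frac k\ell\Big)\le\frac\beta2+\frac{\min\{j,r\}\,\beta_r}{2r}\le\beta_j.$$

*Choice of parameters.* Let $T_0$ be the largest multiple of $4$ not exceeding $\kappa_1N$. For $N\ge N_0$ we have $T_0=\Omega(N)$. The sequence
$$u_r:=\sqrt{\beta_r/\beta}+r/N$$
increases to infinity, and it satisfies $u_1\le2$ and $u_{r+1}\le2u_r$. Let $r$ be the largest index with $u_r\le L\sigma_r/\varepsilon$. If no such index exists, then $\mathcal C\le4N$. Otherwise
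$$\mathcal C\le2Nu_{r+1}\le4Nu_r.$$

Put $\kappa_2:=\min\{\kappa_1,\delta/10\}$. If $r$ does not exist, or if $\kappa_2u_r<R$, then $\mathcal C=\mathcal O(N)$. The scalar variant with $T=T_0$ settles this case.

Otherwise, let $k$ be the largest multiple of $R$ not exceeding $\kappa_2u_r$. Put $\ell_0:=4\lceil kr\beta/\beta_r\rceil$, so that $k\le\ell_0\le8kr\beta/\beta_r$. There are two cases.

- Suppose $r/N\ge u_r/2$. Use the static variant with $T=\ell=T_0$. Then $k\ell\le kN\le2\kappa_2r$.
- Suppose $r/N<u_r/2$, so that $k^2\le4\kappa_2^2\beta_r/\beta$. If $T_0\le\ell_0$, use the static variant with $T=\ell=T_0$. If not, use the moving variant with $\ell=\ell_0$ and $T=\ell_0\lfloor T_0/\ell_0\rfloor$. Either way, $k\ell\le k\ell_0\le32\kappa_2^2r$.

In both cases $2n+1\le3k\ell/\delta\le r$, so (6.7) holds. Finally, $T\ge T_0/2$ and $k\ge\kappa_2u_r/2$. Therefore
$$\delta kT/8=\Omega(Nu_r)=\Omega(\mathcal C),$$
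which completes the proof. ∎
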